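# The Order of Projection Pursuit Multi-Index Models under Independent Covariates and Bounded Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection pursuit multi-index (PPMI) model adds one joint projective direction at a time. Its order is the number of directions needed to recover the regression function exactly. We study how large the order can be for a function of only $k$ indices. For $d$ independent covariates with densities and all moments, $j$ of them non-normal, and for $2\le k\le d$, the largest order is exactly $\min(d,j+k)$. Thus two indices can require all $d$ directions. For normal scale mixtures with scale bounded away from zero and infinity, the order can exceed $k$, but it is bounded by a constant that depends only on $k$ and the mixing law. Neither upper bound requires a smooth link or unique directions.

*Keywords:* central mean subspace, dimension reduction, joint projective directions, multi-index model, normal scale mixture

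## 1. Introduction

Let $Y$ be a square integrable response, let $X\in\mathbb R^d$ be a covariate vector, and write $\mu(X)=E(Y|X)$. The multi-index (MI) model with $k$ indices states that
$$\mu(X)=g(B^TX),\tag{1}$$
where $g$ and the $d\times k$ matrix $B$ are unknown. The smallest possible column space of $B$, when it exists, is the central mean subspace of Cook and Li (2002).

Akritas (2016) proposed ranking the indices in the manner of projection pursuit (Friedman and Stuetzle, 1981; Huber, 1985). The first projective direction gives the best single index approximation of $\mu$. Each later *joint projective direction* is the one that explains most when used together with its predecessors. The construction stops when $\mu$ has been recovered, and the number of steps is the *order* of the resulting PPMI model. The stated hope was that such models would be parsimonious.

For elliptical $X$, Akritas states that the directions span the central mean subspace, provided they are unique. Uniqueness is a strong assumption here. If $X$ is spherical and $d\ge k+2$, the first direction to leave the index space can be rotated about that space into another optimal direction. Assuming uniqueness therefore comes close to assuming the conclusion. Example 2.1 shows that the conclusion can fail for a contaminated normal law.

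This leaves the basic question about parsimony open: can the order be bounded in terms of $k$, whatever the number of covariates? We answer it for two standard extensions of the normal design, and the answers are opposite.

For independent covariates with densities and all moments, each non-normal covariate can cost one more direction, and this count is exact. Two-index models of order $d$ also exist for a typical density in the sense of Baire category. For normal scale mixtures with scale bounded above and below, the construction always ends after a number of steps that is bounded independently of $d$ and of the link.

## 2. The Order of a PPMI Model

Throughout, $X$ has a Lebesgue density and $f=\mu(X)\in L^2$. For a subspace $V\subset\mathbb R^d$, let $\Pi_V$ be the orthogonal projection onto $V$, and set
$$X_V=\Pi_VX,\qquad P_V=E(\,\cdot\,|X_V),\qquad Q_f(V)=\|P_Vf\|^2 .$$
Minimizing $E(Y-P_VY)^2$ is the same as maximizing $Q_f(V)$. We write $V+b$ for $V+\operatorname{span}(b)$. The distance between two subspaces is the operator norm distance between their projections.

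**Definition 1.** A *PP sequence* for $f$ is a chain $\{0\}=V_0\subset V_1\subset\dots\subset V_d$ in which $V_r$ maximizes $Q_f$ among the $r$-dimensional subspaces containing $V_{r-1}$. Its *order* is the least $r$ with $P_{V_r}f=f$.

Maximizers exist by Lemma 1(a) below. Moreover,
$$P_Vf\ne f\quad\Longrightarrow\quad Q_f(V+b)>Q_f(V)\ \text{ for some } b,\tag{2}$$
because $E[(f-P_Vf)e^{ib^TX}]$ cannot vanish for every $b$. Hence the order is the number of non-zero joint projective directions, and up to that point $V_r$ is the span of the first $r$ of them. Orders are unchanged by nonsingular affine transformations of $X$.

**Theorem 1.** *Let the components of $X$ be independent, with densities and finite moments of all orders. Suppose that exactly $j$ of them are not normal, and let $2\le k\le d$.*

*(a) Under model (1), every PP sequence has order at most $\min(d,j+k)$.*

*(b) There is a trigonometric polynomial $\mu$, with a $k$-dimensional central mean subspace, all of whose PP sequences have order $\min(d,j+k)$.*

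Here a trigonometric polynomial is a finite sum of terms $a\cos(\omega^Tx)$. For covariates uniform on a cube, for example, PPMI modeling can achieve no dimension reduction at all in a two-index model.

The index spaces constructed for Theorem 1 are close to coordinate subspaces. For a typical design, no special position is needed. Give the densities with finite second moment the complete metric $\int(1+|x|^2)|p-p'|\,dx$.

**Theorem 2.** *Let $d\ge3$. For every density in a dense $G_\delta$ subset of this space, there is an open dense set of orthonormal bases $w_1,\dots,w_d$ with the following property. For each $\eta>0$, there is a trigonometric polynomial with central mean subspace $\operatorname{span}(w_1,w_2)$ such that every PP sequence has order $d$ and has $V_r$ within $\eta$ of $\operatorname{span}(w_1,\dots,w_r)$ for $r\le d-2$.*

**Remark 2.1.** If $f_n\to f$ in $L^2$, limits of PP sequences for $f_n$ are PP sequences for $f$. The lower bounds on the order in Theorems 1 and 2 therefore hold on an $L^2$-neighborhood of the constructed function.

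The next result shows that a class of elliptical designs behaves quite differently.

**Theorem 3.** *Let $X$ be a nonsingular affine image of $\Lambda^{1/2}Z$, where $Z\sim N_d(0,I)$ and $\Lambda$ is independent of $Z$, with law $\nu$ supported on a compact subset of $(0,\infty)$. There is a constant $C(k,\nu)$ such that, for every $d$ and every square integrable model (1), every PP sequence has order at most $C(k,\nu)$.*

The constant cannot in general be $k$.

**Example 2.1.** Let $d\ge4$, let $X=\Lambda^{1/2}Z$, and let $\Lambda$ equal $\epsilon^2$ or $1$ with probability $1/2$ each. Let $p_0,p_1$ be the corresponding univariate normal densities, and put $h=p_0p_1/(p_0+p_1)$ and $I=\int h$. As $\epsilon\to0$, we have $I\to0$, $I\ge c\epsilon$ and $\int s^2h\le\epsilon^2$. With $x=(X_1,X_2,X_3)$, take
$$f=1\{|x|\le\epsilon^{2/3}\}+\tfrac I2(|x|^2-3).$$
If $F_0,F_1$ are the regressions of $f$ on a unit projection under the two components, then
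$$2Q_f=\int p_0F_0^2+\int p_1F_1^2-\int h(F_0-F_1)^2 .$$
For both $X_1$ and $X_4$, we have $F_0=1-3I/2+o(I^2)$ in $L^2(p_0)$. Up to a uniform error $o(I)$, $F_1$ equals $\frac I2(s^2-1)$ for $X_1$ and $0$ for $X_4$. Thus $2Q_f$ is larger for $X_4$ than for $X_1$ by $I^2/2+o(I^2)$. All directions in the index space are equivalent, so none of them is a first projective direction when $\epsilon$ is small. The order is then at least $4$.

## 3. Proofs of Theorems 1 and 2

In this section $E|X|^2<\infty$. Put $e_\xi=e^{i\xi^TX}$ and
$$\Psi_V(\xi)=\|P_Ve_\xi\|^2=E\cos\big(\xi^T(X-X')\big),$$
where $X'$ is a conditionally independent copy of $X$ given $X_V$. The vector $X-X'$ has a density on $V^\perp$. So $\Psi_V$ is an even $C^2$ function of $\Pi_{V^\perp}\xi$. On $V^\perp$, it attains its maximum value $1$ only at $0$, where its Hessian is negative definite.

The central mean subspace of a trigonometric polynomial is the span of its frequencies. Indeed, $P_Vf=f$ gives $\mu(X)=\mu(X')$ almost surely. By analyticity, $\mu$ is then invariant under translation by $V^\perp$.

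**Lemma 1.** *(a) If $V_n\to V$, then $P_{V_n}\to P_V$ strongly on $L^2(X)$.*

*(b) $\Psi_V(\xi)\to0$ as $|\Pi_{V^\perp}\xi|\to\infty$, uniformly in $V$.*

*(c) Let $f_n=f+\sqrt2\sum_{l=1}^LA_l\cos(\omega_{ln}^TX)$, where $|\omega_{ln}|\to\infty$ and $|\omega_{ln}\pm\omega_{l'n}|\to\infty$ for $l\ne l'$. Then, uniformly in $V$,*
$$Q_{f_n}(V)=Q_f(V)+\sum_lA_l^2\Psi_V(\omega_{ln})+o(1).$$

*Proof.* (a) Let $p$ be the density of $X$. For bounded $h$, we have $\|P_Vh\|^2=\int_V|N_V|^2/p_V$, where $N_V$ and $p_V$ are the integrals of $hp$ and $p$ over translates of $V^\perp$. Rotations act continuously on $L^1$, and $(N,p)\mapsto|N|^2/p$ is Lipschitz on $\{|N|\le\|h\|_\infty p\}$. Hence $\|P_{V_n}h\|\to\|P_Vh\|$. Density and polarization give weak convergence of the operators, which for orthogonal projections implies strong convergence.

(b) We have $\Psi_V(\xi)\le E|P_Ve_\xi|$. For any $\tilde p\in C_c^1$, integration by parts along $V^\perp$ bounds this by $\|p-\tilde p\|_1+\|\nabla\tilde p\|_1/|\Pi_{V^\perp}\xi|$.

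(c) It suffices to consider $V_n\to V$ for which each $\delta_{ln}=\Pi_{V_n^\perp}\omega_{ln}$ either tends to infinity or converges. In the first case, $P_{V_n}e_{\omega_{ln}}\to0$. If $\delta_{ln}\to\delta$, part (a) gives
$$P_{V_n}e_{\omega_{ln}}=e_{\omega_{ln}}e_{-\delta}P_Ve_\delta+o(1)\quad\text{in }L^2.$$
All cross terms in $\|P_{V_n}f_n\|^2$ now tend to zero by the Riemann–Lebesgue lemma. $\square$

For an orthonormal basis $w_1,\dots,w_d$, put $W_r=\operatorname{span}(w_1,\dots,w_r)$. Call the basis *free at level $r$* if
$$\operatorname{span}\{\nabla\Psi_{W_r}(cw_{r+1}):c\in\mathbb R\}=W_r^\perp ,\tag{3}$$
and *free* if this holds for $1\le r\le d-2$. By Lemma 1(a), both $\Psi_V(\xi)$ and $\nabla\Psi_V(\xi)=2\operatorname{Re}\langle P_V(iXe_\xi),P_Ve_\xi\rangle$ are continuous in $(V,\xi)$. So (3) is an open condition on the basis.

The next proposition builds the link one frequency scale at a time. A dominant wave attracts the next direction, and weaker waves push that direction slightly into a new dimension.

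**Proposition 1.** *If $d\ge3$, every free basis has the property stated in Theorem 2.*

*Proof.* Put $M=W_2$, and fix pairwise nonparallel vectors $\xi_1=w_1,\xi_2,\dots,\xi_{d-1}$ in $M$. We prove the following by induction on $r=0,\dots,d-2$. For every $\eta\in(0,1)$, there are a vector $t\in M$ and a trigonometric polynomial $f$ with frequencies in $M$, such that every PP sequence for $f$ satisfies:

(i) $\|f\|^2-Q_f(V_r)<\eta$, and $V_i$ is within $\eta$ of $W_i$ for $i\le r$;

(ii) $U=V_r+\xi_{r+1}$ is within $\eta$ of $W_{r+1}$, and $|\Pi_{U^\perp}t-w_{r+2}|<\eta$;

(iii) $Q_f(V_i)>Q_f(V_{i-1}+\xi_l)+3^{-r}$ for $1\le i\le r<l\le d-1$.

By (ii), $V_r+M=U+t$ has dimension $r+2$, so $V_r\cap M=\{0\}$. For $r=0$, take $f=0$ and $t=w_2$.

*Choice of the new terms.* Let $r\le d-3$ and $W=W_{r+1}$, and let $-\Sigma$ be the Hessian of $\Psi_W$ at $0$. By (3) and the oddness of $\nabla\Psi_W$, there are $a_l>0$ and $c_l\in\mathbb R$ with
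$$\sum_{l=2}^Ll\,a_l\nabla\Psi_W(c_lw_{r+2})=\Sigma w_{r+3}.$$
For $\delta\in U^\perp$, define
$$G_{U,t}(\delta)=\Psi_U(\delta)+\epsilon\sum_{l=2}^La_l\Psi_U(l\delta+c_lt).$$
As $\epsilon\to0$, the maximizers of $G_{W,w_{r+2}}$ tend to $0$. Their first order condition is
$$-\Sigma\delta+o(|\delta|)+\epsilon\Sigma w_{r+3}+o(\epsilon)=0,$$
so $\delta/\epsilon\to w_{r+3}$.

Given $\eta$, we can therefore fix $\epsilon$ with $\epsilon\sum a_l<\eta/4$, and then a sufficiently small $\eta'<\min(\eta/4,3^{-r}/6)$, so that the following holds. Whenever $(U,t)$ satisfies (ii) with $\eta'$, the space $U+t$ is within $\eta/4$ of $W_{r+2}$, and
$$|\delta/\epsilon-w_{r+3}|<\eta/4\quad\text{for every maximizer $\delta$ of }G_{U,t}.\tag{4}$$
This uses the continuity of $\Psi$, together with Lemma 1(b), which keeps the maximizers bounded.

Take $f$ and $t$ from the induction hypothesis with $\eta'$. Write $\xi=\xi_{r+1}$ and $A^2=3^{-r}/2$, and set
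$$f_n=f+\sqrt2A\Big[\cos(n\xi^TX)+\sum_{l=2}^L\sqrt{\epsilon a_l}\,\cos\big((ln\xi+c_lt)^TX\big)\Big],\qquad t_n=n\xi/\epsilon .$$
We claim that $(f_n,t_n)$ satisfies (i)–(iii) at stage $r+1$ for large $n$. By compactness, it suffices to check this along any subsequence of PP sequences $(V_i^n)$ for $f_n$ that converges to a chain $(V_i)$.

*The first $r$ steps.* Suppose that $i\le r$ and that $V_0,\dots,V_{i-1}$ begins a PP sequence for $f$. Let $V_i^*$ continue that sequence. Approximating $V_i^*$ by extensions of $V_{i-1}^n$ gives
$$\liminf Q_{f_n}(V_i^n)\ge Q_f(V_i^*).$$
If $\xi\in V_i$, then $V_i=V_{i-1}+\xi$. Lemma 1(c) then bounds the left side by $Q_f(V_{i-1}+\xi)+2A^2$, contradicting (iii). So $\xi\notin V_i$, the new terms contribute nothing in the limit, and $Q_f(V_i)\ge Q_f(V_i^*)$. Hence $V_0,\dots,V_r$ begins a PP sequence for $f$.

*Step $r+1$.* Put $U=V_r+\xi$. For $\delta\in U^\perp$, the candidate $V_r^n+(\xi-\delta/n)$ has limiting value $Q_f(U)+A^2G_{U,t}(\delta)$. At $\delta=0$, this value exceeds $\|f\|^2$.

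By Lemma 1, the components $\delta_n$ of $n\xi$ orthogonal to $V_{r+1}^n$ must therefore be bounded. Thus $V_{r+1}=U$ and, along a further subsequence, $\delta_n$ converges to a maximizer $\delta$ of $G_{U,t}$.

The residual $\|f_n\|^2-Q_{f_n}(V_{r+1}^n)$ has limit at most $\eta'+\epsilon\sum a_l$, which gives (i). Next,
$$V_{r+1}^n+\xi_{r+2}\to V_r+M=U+t,$$
and the component of $t_n$ orthogonal to $V_{r+1}^n+\xi_{r+2}$ tends to $\Pi_{(U+t)^\perp}\delta/\epsilon$. Together with (4), this gives (ii).

Finally, if $l>r+1$ and $i\le r+1$, then $\xi\notin V_{i-1}+\xi_l$, so the new terms contribute nothing at this subspace in the limit. The margins in (iii) for $i\le r$ therefore have limits greater than $3^{-r}$. The new margin has limit at least $A^2-\eta'>3^{-r-1}$. This completes the induction.

At stage $d-2$, we have $V_{d-2}\oplus M=\mathbb R^d$. The frequencies of $f$ span $M$, since otherwise some PP sequence would have $V_1\subset M$. So $P_{V_i}f=f$ forces $V_i\supset M$, and hence $i=d$. $\square$

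**Lemma 2.** *Let the components of $X$ be independent, with densities and all moments. If $X_3,\dots,X_d$ are not normal, a free basis exists.*

*Proof.* We use two classical results (see Lukacs, 1970). By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is normal. By Cramér's theorem, independent summands of a normal variable are normal.

Let $\kappa_{il}$ be the cumulants of the difference of two independent copies of $X_i$. If only finitely many are nonzero, the moment series sums to the exponential of a polynomial, and so $X_i$ is normal. We can therefore choose distinct integers $l_2=2,l_3,\dots,l_d$ with $\kappa_{il_i}\ne0$.

Let $C_r$ be the span of the first $r\ge1$ coordinate vectors. Then $\Psi_{C_r}(\xi)=\prod_{i>r}|\phi_i(\xi_i)|^2$, where $\phi_i$ is the characteristic function of $X_i$. Let $u,z\in C_r^\perp$, and suppose that $z^T\nabla\Psi_{C_r}(cu)=0$ for all $c$. Dividing by $\Psi_{C_r}(cu)$ and differentiating at $c=0$ gives
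$$\sum_{i>r}z_i\kappa_{il}u_i^{l-1}=0,\qquad l\ge2 .$$
The determinant of the equations with $l=l_{r+1},\dots,l_d$ is a polynomial in $u$. Its monomial $\prod_{i>r}u_i^{l_i-1}$ has a nonzero coefficient. So (3) holds with $W_r=C_r$ for a dense set of unit vectors $w_{r+1}=u$.

Start with the coordinate basis, and proceed downward through $r=d-2,\dots,1$. At level $r$, apply a small rotation that fixes $C_r$ pointwise and moves $w_{r+1}$ into this dense set. By openness, the higher levels remain free. $\square$

The next lemma sharpens the argument of Akritas (2016) for the normal case.

**Lemma 3.** *Suppose that $P_Hf=f$, and that $X_{H^\perp}$ is nondegenerate normal and independent of $X_H$. Then every PP sequence stays in $H$ until it recovers $f$.*

*Proof.* Let $V\subset H$ with $P_Vf\ne f$. Suppose that $b=b'+b''$ is an optimal next direction, with $b'\in H$ and $0\ne b''\in H^\perp$. Independence gives $P_{V+b'+b''}f=P_{V+b'}f$. Optimality then forces $P_{V+b}f=P_{V+b'}f$.

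Thus $P_{V+b}f=\varphi(X_V,b^TX)$ is a function of $X_H$. Given $X_H$, the variable $b^TX$ has an everywhere positive density. So $\varphi$ does not depend on its last argument, contradicting (2). $\square$

*Proof of Theorem 1.* Standardize and rotate the normal covariates so that $f$ involves at most $k$ of them. Lemma 3 gives (a). It also shows that, in proving (b), we may discard normal covariates until $d\le j+k$. We must then produce order $d$.

For $k=2$, this follows from Lemma 2 and Proposition 1, the case $d=2$ being trivial. For $k>2$, remove one covariate $X_0=v^TX$, choosing a normal one if possible. By induction, the remaining $d-1$ covariates carry a $(k-1)$-index trigonometric polynomial $f$ all of whose PP sequences have order $d-1$. Put
$$f_n=f+\sqrt2A\cos(nX_0),\qquad A>\|f\|,$$
and let PP sequences $(V_i^n)$ for $f_n$ converge to $(V_i)$.

By Lemma 1, comparison with $\operatorname{span}(v)$ shows that $V_1=\operatorname{span}(v)$, and then that $\Psi_{V_1^n}(nv)\to1$. Hence $Q_{f_n}=Q_f+A^2+o(1)$ uniformly over subspaces containing $V_1^n$. Since $X_0$ is independent of the other covariates, the spaces $V_{i+1}\cap v^\perp$ form a PP sequence for $f$. The residual at $V_{d-1}^n$ therefore has a positive limit. So for large $n$, every PP sequence for $f_n$ has order $d$. $\square$

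*Proof of Theorem 2.* Fix a basis. We can write
$$\nabla\Psi_V(\xi)=2\operatorname{Re}\int_V\overline{N_0}\,N_1/p_V,$$
where $N_0,N_1$ are the integrals of $e^{i\xi^Tx}p$ and $ixe^{i\xi^Tx}p$ over translates of $V^\perp$. Since $|N_0|\le p_V$, this expression is continuous in $p$. So the densities for which the basis is free form an open set.

Rotating an example from Lemma 2 gives one such density $p^*$. For any $p$, consider $(1-s)p+sp^*$. The gradients above are real analytic in $s\in(0,1)$, because for complex $s$ with $0<\operatorname{Re}s<1$ the denominator has modulus at least $\min(\operatorname{Re}s,1-\operatorname{Re}s)(p_V+p_V^*)$. The determinants that establish (3) for $p^*$ are nonzero near $s=1$, so their zeros in $(0,1)$ are isolated. The open set is therefore dense.

Intersect these sets over a countable dense family of bases. For any density in the intersection, the free bases are open and dense, and Proposition 1 applies. $\square$

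## 4. Proof of Theorem 3

We may assume that $X=\Lambda^{1/2}Z$, that $0<\lambda_0\le\Lambda\le1$, and that $\nu[0.9,1]>0$. Let $M$ be the column space of $B$.

**Proposition 2.** *There is $m_0=m_0(k,\nu)$ with the following property. If $m=\dim(V\cap M^\perp)\ge m_0$ and $P_Vf\ne f$, then every unit vector $u\perp V$ that maximizes $Q_f(V+u)$ lies in $V+M$.*

Since $\dim(V_r\cap M^\perp)\ge r-k$, the proposition confines all steps after $r=m_0+k$ to $V_{m_0+k}+M$, until $f$ is recovered. Theorem 3 follows with $C(k,\nu)=m_0+2k$.

The idea is that many irrelevant coordinates nearly reveal $\Lambda$, which makes the problem nearly normal. However, the gain from the best direction can be arbitrarily small relative to the residual variance. Every error must therefore be bounded by that gain itself. The following lemma makes this possible.

### 4.1. A stability lemma

Let $\operatorname{Av}_\theta$ denote the average over unit vectors $\theta\in\mathbb R^\kappa$. For $Z\sim N_\kappa(0,I)$ and $F\in L^2(Z)$, put
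$$\|F\|_*^2=\operatorname{Av}_\theta E\big[E(F|\theta^TZ)^2\big].$$

**Lemma 4.** *Let $\kappa\ge3$ be odd and $A\ge0$. There are $L$ and $C$, depending only on $\kappa$ and $A$, such that*
$$\big|E[F\,\chi(u^TZ)\,\psi(|Z|^2)]\big|\le C\|F\|_*$$
*whenever $|u|=1$, $|\chi^{(l)}(s)|\le(1+s^2)^A$ and $|\psi^{(l)}(\tau)|\le1+\tau$ for all $l\le L$.*

*Proof.* We use the Hermite description of Gaussian ridge projections (cf. Donoho and Johnstone, 1989). Let $F_n$ be the Hermite component of $F$ of degree $n$. There is a symmetric tensor $T_n$ with $|T_n|=\|F_n\|$ and
$$E(F_n|\theta^TZ=s)=\langle T_n,\theta^{\otimes n}\rangle h_n(s),$$
where $h_n$ is the orthonormal Hermite polynomial. Thus $\|F\|_*^2=\sum\|F_n\|_*^2$. Keeping only the top Hermite component of $\langle T_n,Z^{\otimes n}\rangle$ gives
$$n!\,\|F_n\|^2\le E\langle T_n,Z^{\otimes n}\rangle^2=E|Z|^{2n}\,\|F_n\|_*^2\le\kappa^nn!\,\|F_n\|_*^2 .\tag{5}$$

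Use translates of a smooth bump to write $\psi=\sum_{i\ge0}\psi_i$, with $\psi_i$ supported in $[i-1,i+1]$. Put $G_i(x)=\chi(u^Tx)\psi_i(|x|^2)$, and let $\mathcal RG_i(\theta,s)$ be its integral over $\{\theta^Tx=s\}$. Radon's inversion formula in odd dimension (Helgason, 1999) states that
$$G_i(x)=\operatorname{Av}_\theta H_i(\theta,\theta^Tx),\qquad H_i=c_\kappa\,\partial_s^{\kappa-1}\mathcal RG_i .$$

For $i\ge4$ and $s^2\le i/2$, put $r=(\tau-s^2)^{1/2}$. Then
$$\mathcal RG_i(\theta,s)=\frac12\int\psi_i(\tau)\,r^{\kappa-3}\int_{\omega\perp\theta,\,|\omega|=1}\chi(su^T\theta+ru^T\omega)\,d\omega\,d\tau .$$
All $s$-derivatives of $r$ are bounded in this range. Hence the first $L$ derivatives of $\mathcal RG_i$ are $O(i^{A+\kappa+1})$ there, with an exponent that does not depend on $L$. For $s^2>i/2$, they are bounded by some power of $i$, and the normal weight is exponentially small. So $H_i(\theta,\cdot)$ has Gaussian Sobolev norm of order $L'=L-\kappa+1$ at most $C(1+i)^{A+\kappa+1}$.

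Split $F$ at Hermite degree $n=\lfloor ci\rfloor$, where $\kappa^{c/2}=e^{1/8}$. By (5), the lower degrees contribute at most
$$\kappa^{n/2}\|F\|_*\|G_i\|\le C(1+i)^{A+\kappa+1}e^{-i/8}\|F\|_*$$
to $|E[FG_i]|$. By the inversion formula and the Sobolev bound, the higher degrees contribute at most $C(1+i)^{A+\kappa+1-L'/2}\|F\|_*$. Both bounds are summable in $i$ when $L$ is large. $\square$

### 4.2. Reduction and the first order condition

Write $V=V'\oplus V''$ orthogonally, with $V'=V\cap M^\perp$, so that $\dim V''\le k$. Put $M'=\Pi_{V^\perp}M$. Then $f$ is a function of $(X_{V''},X_{M'})$. Suppose that a maximizer has the form
$$u=u_0\cos\alpha+v\sin\alpha,\qquad0<\alpha\le\pi/2,$$
with unit vectors $u_0\in M'$ and $v\perp V+M$. We derive a contradiction for large $m$.

Choose a subspace $H\perp V$ that contains $M'+v$ and has odd dimension $\kappa$, with $3\le\kappa\le k+2$. If necessary, append a coordinate to $Z$. The vector $u$ remains optimal, since $Q_f(V+\theta)$ depends on a unit vector $\theta\perp V$ only through $\Pi_{M'}\theta$.

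Subtract $P_{V''}f$ from $f$, which changes no gain, and condition on $X_{V''}$. From now on, $E$ refers to this conditional law, and $E_0$ averages over $X_{V''}$. In particular, $Ef=0$. The conditional mixing law $\tilde\nu$ is proportional to
$$\lambda^{-\dim V''/2}e^{-|X_{V''}|^2/(2\lambda)}\nu(d\lambda).$$
The exponential factor increases with $\lambda$, so $\tilde\nu[0.9,1]\ge\lambda_0^{k/2}\nu[0.9,1]$. All constants and $o(1)$ terms below are uniform in $f$, $d$ and $X_{V''}$. Constants do not depend on $m$, and $o(1)$ refers to $m\to\infty$.

Put $x=X_H$, $S=u^Tx$ and $T=|X_{V'}|^2$. Let $\sigma(dt)\propto t^{m/2-1}dt$ be the image of Lebesgue measure on $\mathbb R^m$ under the squared norm. Define
$$p_i^\psi(t)=\int\psi(\lambda)(2\pi\lambda)^{-(m+i)/2}e^{-t/(2\lambda)}\tilde\nu(d\lambda),\qquad p_i=p_i^1 .$$
With respect to $\sigma$ and Lebesgue measure, $T$, $(T,S)$ and $(T,x)$ have densities $q=p_0(t)$, $p=p_1(t+s^2)$ and $p_\kappa(t+|x|^2)$. Set
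$$\varphi=E(f|T=t,S=s),\qquad N=p\varphi,\qquad K=p\,E(\Lambda f|T=t,S=s),$$
so that $K_t=-N/2$. Also set
$$c_0(t)=E(f|T=t),\qquad\beta(t)=\operatorname{Av}_\theta E\big[E(f|T,\theta^Tx)^2\,\big|\,T=t\big],\qquad\bar\beta=E\beta(T).$$
The gain of $u$ and the average gain are $\Delta=E\varphi^2-Ec_0^2$ and $\bar\Delta=\bar\beta-Ec_0^2$. Optimality and (2) give
$$E_0\Delta>0,\qquad E_0\bar\Delta\le E_0\Delta.\tag{6}$$

Finally, let $a=-\partial_t\log p\in[1/2,1/(2\lambda_0)]$ and $b=(m-2)/(2t)$, and define
$$\delta(t)=\fr1q\int\frac{a(K_s+sN)^2+bK_s^2}{p}\,ds,\qquad D=E\delta(T).$$
We claim that
$$E_0D=\tfrac12E_0E\varphi^2 .\tag{7}$$

To see this, let $F_\alpha(s)=E(f|\Lambda,S=s)$. Its $n$th Hermite coefficient, with respect to $N(0,\Lambda)$, is $\cos^n\alpha$ times that of $F_0$. Since $\cos\alpha<1$, the variables $F_\alpha'(S)$ and $SF_\alpha(S)$ are square integrable under $E_0E$. By conditioning, so are $\varphi_s$, $S\varphi$, $N_s/p$ and $K_s/p$.

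The law of $(X_{V''},T,S)$ does not depend on $\alpha$. Hence, with $\varphi$ held fixed, $E_0E[F_\alpha(S)\varphi]$ is maximal at the given $\alpha$. Differentiating in $\alpha$ and using Gaussian integration by parts gives
$$0=E_0E[\Lambda F_\alpha'(S)\varphi_s]=E_0\iint\varphi_s(K_s+sN)\,ds\,d\sigma .$$
This also holds at $\alpha=\pi/2$, where $F_\alpha'=0$.

Now let $w=\sigma'(t)/p$. We have $p_s=-2asp$, $N_s=-2K_{st}$ and $w_t=(a+b)w$. Integration by parts in $t$ and in $s$, respectively, yields
$$\iint\varphi_sK_s\,ds\,d\sigma=\iint\big[(a+b)K_s^2+2asNK_s\big]w\,ds\,dt,$$
$$\iint s\varphi_sN\,ds\,d\sigma=\iint\big(as^2-\tfrac12\big)N^2w\,ds\,dt .$$
The boundary terms vanish by integrability, and because $w=0$ at $t=0$. Adding the two identities proves (7).

### 4.3. Bounds in terms of the gain

Fix $A$, and write $\|\chi\|=\max_{l\le L}\sup_s|\chi^{(l)}(s)|/(1+s^2)^A$. We take $A=0$ except when $\chi$ is a polynomial. Let $\psi$ be bounded, and let $\varrho$ have its derivatives of order at most $L$ bounded by a fixed constant. For all $t,t'$,
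$$q(t)\big|E[f\chi(S)\psi(\Lambda)\varrho(|x|^2)\,|\,T=t]\big|\le C\|\chi\|\,q(t')\beta(t')^{1/2}\sup_{\tau\in\operatorname{supp}\varrho}\frac{p_\kappa^{|\psi|}(t+\tau)}{(1+\tau)\,p_\kappa(t'+\tau)} .\tag{8}$$

To prove (8), let $F$ be $f$ times the density of $x$ given $T=t'$, divided by the standard normal density. This density ratio is bounded, so $\|F\|_*^2\le C\beta(t')$. Apply Lemma 4 with the radial factor $\varrho(\tau)p_\kappa^\psi(t+\tau)/p_\kappa(t'+\tau)$. Its derivatives are controlled by the inequality $|\partial^lp_\kappa^\psi|\le Cp_\kappa^{|\psi|}$.

The function $p_\kappa$ is log-convex, is comparable to $q$, and satisfies $e^{-C\tau}\le p_\kappa(t+\tau)/p_\kappa(t)\le e^{-\tau/2}$. We draw four consequences of (8).

First, take $t'=t$ and $|\psi|\le C$. Then
$$\big|E[f\chi(S)\psi(\Lambda)|T=t]\big|\le C\|\chi\|\beta(t)^{1/2}\sup_{\tau\ge0}\frac{\min\{1,\,e^{C\tau}E(|\psi(\Lambda)|\,|\,T=t)\}}{1+\tau}.\tag{9}$$
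The supremum tends to zero with $E(|\psi(\Lambda)|\,|\,T=t)$.

Second, apply (8) to $f-c_0(t')$ with $t\le t'$. Log-convexity gives $|c_0(t)-c_0(t')|^2\le C[\beta(t')-c_0(t')^2]$. Average over two independent copies of $T$, and use $Ec_0=0$, to obtain
$$\bar\beta\le C\bar\Delta .\tag{10}$$

Third, use a cutoff $\varrho$ to split at a large value of $|x|^2$. On the outer part take $t'=t$. On the inner part take any $t'$ with $\beta(t')\le\bar\beta$. For each $\eta>0$, this gives
$$\big|E[f\chi(S)|T=t]\big|^2\le\|\chi\|^2\big(\eta\beta(t)+C_\eta\bar\beta\big).\tag{11}$$

Fourth, with $A=0$ and $J=2L+4$, put
$$\Theta(t)=\sup\Big\{\Big|\int\chi\,\partial_t^lK\,ds\Big|:\ l\le J,\ \|\chi\|\le1\Big\}.$$
By (9), $\Theta^2\le Cq^2\beta$. Since $P(T\le2m)\ge1/2$, some $t'\le2m$ has $\beta(t')\le2\bar\beta$. For $t\ge2m$, (8) then gives $\Theta(t)^2\le C^me^{-t}\bar\beta$. Also, $q(t)\ge c(2\pi)^{-m/2}e^{-t/1.8}$. It follows that, for a sufficiently large fixed integer $R$,
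$$\int_{Rm}^\infty e^{t/10}\,\frac{\Theta^2}{q}\,d\sigma\le e^{-m}\bar\beta .\tag{12}$$

### 4.4. Comparison with the normal case

Put $\lambda=t/m$, and let
$$\mathcal G=\{t:E(|\Lambda-\lambda|\,|\,T=t)\le m^{-1/4}\}.$$
Since $E|\Lambda-T/m|\le(2/m)^{1/2}$, we have $P(T\notin\mathcal G)=o(1)$. Uniformly for $t\in\mathcal G$, the density $p/q$ approaches the $N(0,\lambda)$ density $\gamma_\lambda$, with a fixed Gaussian majorant. In addition, $a$ and $b$ approach $1/(2\lambda)$, locally uniformly in $s$. Let $h_n$ now denote the orthonormal Hermite polynomials for $\gamma_\lambda$, and put $c_n(t)=E[fh_n(S)|T=t]$.

*A lower bound for $D$.* For fixed $n$ and $t\in\mathcal G$, (9) and the Hermite recurrences give
$$\frac1q\int(K_s+sN)h_n\,ds=\sqrt{\lambda(n+1)}\,c_{n+1}+o(1)\beta^{1/2},$$
$$\frac1q\int K_sh_{n+1}\,ds=-\sqrt{\lambda(n+1)}\,c_n+o(1)\beta^{1/2}.$$
Also $|c_n|\le C_n\beta^{1/2}$. The Gram matrices of finitely many $h_n$, for the weights $p/(qa)$ and $p/(qb)$, approach $2\lambda I$. Bessel's inequality, applied to each term of $\delta$, therefore gives for every fixed $n_0$
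$$D\ge E\Big[1_{\mathcal G}\sum_{n=0}^{n_0}\big(n+\tfrac12\big)c_n^2\Big]-o(1)\bar\beta .\tag{13}$$

*An upper bound for $E\varphi^2$.* Put $\Gamma=D+\bar\beta+E\varphi^2$. We show that for every $\epsilon>0$ there is $n_0$ such that, for large $m$,
$$E\varphi^2\le E\Big[1_{\mathcal G}\sum_{n=0}^{n_0}c_n^2\Big]+\epsilon\Gamma .\tag{14}$$

Large values of $s$ are controlled by the inequality $a(K_s+sN)^2+bK_s^2\ge s^2N^2/(a^{-1}+b^{-1})$. For $\ell\ge1$, it yields
$$E\big[\varphi^2;\,S^2>\ell(1+T/m)\big]\le CD/\ell .\tag{15}$$

We next establish some smoothness in $s$. For $\rho\ge1$, let $\zeta_\rho$ be a rescaled smooth cutoff, equal to $1$ on $[-\rho,\rho]$ and supported in $[-2\rho,2\rho]$. Let $z(t,\omega)$ be the Fourier transform in $s$ of $\zeta_\rho K$, and write $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The Sobolev inequality on $[t,t+h]$ gives
$$|z_t|^2\le\frac Ch\int_t^{t+h}\big(h^{-2}|z|^2+h^{2J-2}|\partial_t^Jz|^2\big).$$
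Take $h=\langle\omega\rangle^{-1/2}$, multiply by $\langle\omega\rangle$, and integrate in $\omega$. We have $|\partial_t^Jz|\le C\langle\omega\rangle^L\Theta$. Since $p\le Cq$, Poincaré's inequality gives
$$\|\zeta_\rho K\|_{H^1}^2\le C\rho^2\big(q^2\delta/b+\Theta^2\big).$$
Now integrate in $t$ against the weight $\sigma'/q$, which is increasing. The result is
$$\int_{t_1}^{t_2}\|\zeta_\rho N\|_{H^{1/2}}^2\frac{d\sigma}q\le C\rho^2\int_{t_1}^{t_2+1}\Big(\frac{q\delta}b+\frac{\Theta^2}q\Big)d\sigma .\tag{16}$$

Consider the region $t\ge Rm$. On the interval $[i,i+1]$, take $\rho^2=\ell(1+(i+1)/m)$. Splitting frequencies at $\Omega=\exp\{i/(40L+40)\}$ gives
$$\int_{-\rho}^\rho\frac{N^2}p\,ds\le\frac{Ce^{C\rho^2}}q\Big(\Omega^{-1}\|\zeta_\rho N\|_{H^{1/2}}^2+\Omega^{2L+1}\Theta^2\Big).$$
For fixed $\ell$ and large $m$, we have $\rho^2e^{C\rho^2}(1+i/m)\le\Omega^{1/2}$ for every $i\ge Rm$. Summing over $i$, and using (12) and (16), we get
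$$E\big[\varphi^2;\,T\ge Rm,\ S^2\le\ell(1+T/m)\big]=o(1)\Gamma .\tag{17}$$

It remains to treat $t\le Rm$. Fix $\rho^2=\ell(1+R)$, and set
$$y_t=\varphi\sqrt{p/q},\qquad n_t=\zeta_\rho N/q .$$
Then $E\varphi^2=E\|y_T\|_2^2$, and (16) gives
$$E\big[\|n_T\|_{H^{1/2}}^2;\,T\le Rm\big]\le C_\ell\Gamma .\tag{18}$$
We use twice the fact that, for functions with fixed compact support, $H^{1/2}$ embeds compactly in $L^2$.

For $t\in\mathcal G$, the numbers $c_n$ differ by $o(1)\|y_t\|_2$ from the coefficients of $y_t$ in the orthonormal basis $h_n\sqrt{\gamma_\lambda}$. Likewise, $\zeta_\rho y_t$ differs in norm from $n_t/\sqrt{\gamma_\lambda}$ by $o(1)\|y_t\|_2$. So, for each $\eta>0$, a sufficiently large $n_0$ gives
$$\|y_t\|_2^2\le\sum_{n\le n_0}c_n^2+C\|(1-\zeta_\rho)y_t\|_2^2+\eta\|n_t\|_{H^{1/2}}^2+o(1)\|y_t\|_2^2 .$$

For $t\notin\mathcal G$, there are finitely many smooth compactly supported $\chi_l$, depending only on $\rho$, $\eta$ and $\lambda_0$, such that
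$$\|y_t\|_2^2\le C\|(1-\zeta_\rho)y_t\|_2^2+\eta\|n_t\|_{H^{1/2}}^2+\sum_l\Big|\int n_t\chi_l\,ds\Big|^2 .$$
By (11) and $P(T\notin\mathcal G)=o(1)$, the last sum contributes $o(1)\bar\beta$ in expectation.

Combining these two inequalities with (15), (17) and (18) gives (14) with error $(C/\ell+C_\ell\eta+o(1))\Gamma$. Choosing first $\ell$, then $\eta$, and then $m$ proves (14).

*Conclusion.* Since $\Delta=E\varphi^2-Ec_0^2$, relations (13) and (14) imply that, for large $m$,
$$\Delta\le E\Big[1_{\mathcal G}\sum_{n=1}^{n_0}c_n^2\Big]+\epsilon\Gamma\le D-\tfrac12E\varphi^2+2\epsilon\Gamma .$$
Apply $E_0$. By (7), $E_0\Delta\le2\epsilon E_0\Gamma$. By (6), (7) and (10), together with $E\varphi^2\le\Delta+\bar\beta$, we also have $E_0\Gamma\le CE_0\Delta$. For $\epsilon<1/(2C)$, this contradicts $E_0\Delta>0$. Proposition 2 and Theorem 3 follow. $\square$

## 5. Related Work and Open Problems

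Convergence of additive projection pursuit regression was proved by Jones (1987). The question here is exact termination, which depends sensitively on the design. Hall and Li (1993) showed that regressions between low-dimensional projections of high-dimensional data are typically almost linear, and this is often used to justify methods derived for elliptical covariates. Theorems 1 and 2 show that the exact order is not governed by such approximations. They do not say that a few directions give a poor approximation: in our construction, the later directions explain little.

Successive extraction of directions under elliptical covariates was studied, with an information criterion, by Yin, Li and Cook (2008). For normal covariates and a marginal dependence criterion, Chen, Wu, Yao and Zhang (2018) give a bound of $2k$ on the number of extracted directions. We know of no earlier bound on the order of a PPMI model for non-normal covariates that does not assume uniqueness.

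Three questions remain open. The first is the best constant in Theorem 3, for which our proof gives no explicit value. The second is whether a bound depending only on $k$ holds for all elliptical laws; our use of Lemma 4 requires the scale to be bounded. The third is whether the maximum in Theorem 1 is attained for almost every index space.
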